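# An infeasible-interior-point method for self-scaled conic programming in the current matrix multiplication time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic infeasible-interior-point method for conic programs over any self-scaled cone, presented as a product of irreducible cones of arbitrary types and sizes. Let $n$ be the dimension of the cone and $r$ its rank, and suppose that the problem and its dual have optimal solutions with equal values. From any interior starting point, the method reduces infeasibility and complementarity by a factor $\epsilon$ in $O(\sqrt r\,\ln(2r)\,L)$ iterations and $O(n^{2.372}L)$ operations in total. Here $L$ is $\ln(1/\epsilon)$ plus terms logarithmic in the eccentricity of the starting point and the size of a solution. Arithmetic is exact, and the spectral decomposition of a matrix is charged its usual cubic cost. The exponent matches the best one known for a single dense Newton system. Such bounds were known for linear and second-order cone programs, for blocks of bounded dimension, and for one semidefinite block. A stopping rule covers problems that have no solution of moderate size.

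## 1 Introduction

The running time of an interior-point method depends on the number of iterations and on their average cost. Karmarkar [14] addressed both factors for linear programming, the second by updating the scaling matrix only in the coordinates that have changed appreciably. Nesterov and Nemirovskii [21] carried the iteration bounds over to conic programming. Nesterov and Todd [22] then developed primal-dual methods for self-scaled cones, a class that contains all products of orthants, second-order cones and semidefinite cones.

Methods whose iterates need not satisfy the linear equations were analyzed for linear programming by Kojima, Megiddo and Mizuno [15] and by Zhang [29]. Rangarajan and Todd [25, Theorem 4.8] treated a self-scaled barrier with parameter $\nu$. They showed that, from a sufficiently large central starting point, $O(\nu^{2.5}\ln(1/\epsilon))$ Newton systems suffice to reduce infeasibility and complementarity by a factor $\epsilon$. In terms of the rank $r\le\nu$ of the cone, the factor $\nu^{2.5}$ was lowered to $r^2$ in [24] and to $r$ in [8]; see [19] for wide neighborhoods. Homogeneous models give $\sqrt r$ [23]. For a cone of dimension $n$ and dense data, a Newton system costs about $n^\omega$ operations, where $\omega<2.3714$ is the exponent of matrix multiplication [1]. The best of these results therefore gives about $\sqrt r\,n^\omega$ operations per digit of accuracy, which can be as large as $n^{2.87}$.

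For certain cones the factor $\sqrt r$ has been removed, at least for the currently known bounds on $\omega$. Cohen, Lee and Song [5] did this for linear programming, and van den Brand [3] gave a deterministic version. The recent preprint [30] reports matrix multiplication time for linear programming without the qualification on $\omega$. Lee, Song and Zhang [17] treated products of convex sets of bounded dimension, and Wei and Ye [28] treated second-order cones. Huang et al. [12], building on Jiang et al. [13], treated one semidefinite block with a number of constraints comparable to its dimension. The methods of [26, 31] address semidefinite programs with far fewer constraints. We know of no such result for general self-scaled cones, or even for one large semidefinite block accompanied by as many linear inequalities as it has entries.

Here we remove the factor for every self-scaled cone that is given as a product of irreducible ones. We obtain the accuracy guarantee of [25, Theorem 4.8] from any interior starting point, and replace strict feasibility by the existence of optimal solutions with equal values. For every fixed $\eta>0$, the total cost is

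$$O\big(n^{\omega_*+\eta}L\big),\qquad \omega_*:=\max\{\omega,\ \omega(1/2)+1/4\}\le\max\{\omega,\ 2.297\}. \tag{1.1}$$

The number $L$ is the logarithmic factor defined in (3.12), and $\omega(1/2)$ is the exponent of multiplying an $n\times n$ by an $n\times\sqrt n$ matrix. We count exact real operations and charge spectral decompositions their usual cost. With the known exponents, all the iterations needed for one digit cost about as much as one iteration of [25]. For example, optimization over the positive semidefinite and entrywise nonnegative matrices of order $p$, subject to arbitrary linear equations, takes $O(p^{4.75}L)$ operations. Solving each Newton system afresh gives $O(p^{5.75}L)$.

The difficulty comes from blocks of very different sizes. Take $n$ scalar blocks and one matrix block of order $\sqrt n$. The standard barrier leads to about $\sqrt n$ iterations per digit, and the usual estimates allow the matrix block to need an update, costing $n^2$ operations or more, in each of them. We choose another self-scaled barrier, with parameter only $2r$, under which large blocks move slowly. Then, up to logarithmic factors, $\ell$ iterations change the approximate Newton matrix by a matrix that has rank at most $\rho=\ell^2n/r$ and also has at most $\rho^2$ nonzero rows. The first bound is used for large $\ell$ and the second for small $\ell$. We must also show that an out-of-date centering direction remains effective in noncommutative blocks of unbounded rank.

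Several ingredients are borrowed. The hyperbolic cosine potential with out-of-date data is used in [3, 5]. The binary update schedule follows [6, 18], and the framework of [6] allows weights on the blocks. Correcting only the outlying eigenvalues of a matrix, with the resulting low-rank change of the Hessian, comes from [12, 13]. Our barrier is the standard one plus a multiple of the universal barrier, as computed by Güler [9]. Our treatment of infeasibility adapts the shifted homogeneous model of Nesterov, Todd and Ye [23], with a step-length rule in place of their equation for the duality gap. The contribution we claim is the operation count (1.1) for the whole class of cones.

Section 2 introduces the barrier and the facts we need about it. Section 3 analyzes a method that tolerates approximate scalings and approximate centering directions. Section 4 shows how to maintain these cheaply, proves the main theorem, and gives a stopping rule. Section 5 discusses the limits of the result.

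## 2 Preliminaries

This section fixes the problem, the model of computation and the barrier, and ends with three estimates used later.

Let $E$ and $Y$ be real vector spaces of dimensions $n$ and $m$, and let $K\subset E$ be a self-scaled cone with dual cone $K^*$. We consider

$$(P)\qquad \min\{\langle c,x\rangle : Ax=b,\ x\in K\},$$

$$(D)\qquad \max\{\langle b,y\rangle : A^*y+s=c,\ s\in K^*\}.$$

Write $\operatorname{int}\mathcal Z:=\operatorname{int}K\times Y\times\operatorname{int}K^*$. A feasible triple satisfies $\langle c,x\rangle-\langle b,y\rangle=\langle s,x\rangle\ge0$. We call it a *solution* if $\langle s,x\rangle=0$.

Self-scaled cones are exactly the cones of squares of Euclidean Jordan algebras [9]. Our reference for these algebras is [7]. Thus $E=E_1\oplus\dots\oplus E_J$, where the *block* $E_j$ is a simple algebra of dimension $n_j$ and rank $r_j$. Put $r:=\sum_jr_j\le n$. A block either has rank at most 3, or consists of the Hermitian matrices of order $r_j$ over the reals, the complex numbers or the quaternions. In the matrix cases $n_j=r_j+a\,r_j(r_j-1)/2$, with $a=1,2,4$ respectively. In all cases

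$$r_j^2\le 2n_j. \tag{2.1}$$

Two assumptions are in force throughout.

**A1** The map $A$ is surjective. The cone is given by its list of blocks, and $A,b,c$ are given in the standard coordinates of those blocks.

**A2** Either $b\ne0$, or $c$ is not in the range of $A^*$.

Assumption A2 excludes only a trivial case. If it fails, one linear system gives a solution $(0,y^*,0)$, and moving the fraction $1-\epsilon$ of the way to it from the starting point gives the accuracy we ask for below.

**Cost model.** An *operation* is an exact arithmetic operation, comparison, square root, exponential or logarithm of real numbers. A Jordan product in $E_j$ takes $O(n_jr_j)$ operations. We charge the same for a spectral decomposition in $E_j$; for a matrix block this is the customary cubic cost. By (2.1), a bounded number of products and decompositions in every block costs $O(n^{3/2})$.

For $\xi\in[0,1]$, let $\omega(\xi)\ge2$ be the exponent of multiplying an $n\times n$ by an $n\times\lceil n^\xi\rceil$ matrix, so that $\omega=\omega(1)$. The exponent is unchanged when the three dimensions are permuted, and matrix inversion has exponent $\omega$ [4]. The function $\omega(\cdot)$ is convex [20]. Moreover $\omega<2.3714$ [1] and $\omega(1/2)<2.047$ [16].

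We write $O^*(\cdot)$ for a bound that holds after multiplication by $n^\eta$, for every fixed $\eta>0$. The cost $O^*(n^{\omega(\xi)})$ is uniform in $\xi$, as one sees by rounding $\xi$ down to a fixed fine grid and cutting the product into pieces.

**The barrier.** Define

$$\pi_j:=1+\frac rn\cdot\frac{n_j}{r_j},\qquad F(x):=-\sum_j\pi_j\ln\det x_j,\qquad \nu:=\sum_j\pi_jr_j=2r. \tag{2.2}$$

Up to additive constants, the self-scaled barriers for $K$ are the functions of this form with arbitrary weights at least one [10]. Hence $F$ is self-scaled with parameter $\nu$, and every self-scaled barrier has parameter at least $r$.

Let $\operatorname{Tr}x:=\sum_j\pi_j\operatorname{tr}x_j$, and identify $E^*$ with $E$ by the inner product $\langle s,x\rangle:=\operatorname{Tr}(s\circ x)$. This rescales the blocks of $c$, $s$ and $A^*$, and leaves the value of the pairing unchanged. Let $e$ be the unit of $E$ and put $P(x)h:=2x\circ(x\circ h)-x^2\circ h$. Then

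$$K^*=K,\qquad F'(x)=-x^{-1},\qquad F''(x)=P(x)^{-1}.$$

We write $\|x\|:=\langle x,x\rangle^{1/2}$, and $|x|$ for the largest absolute value of an eigenvalue of $x$. Thus $\|e\|=\sqrt\nu$, and $|x|\le\|x\|$ because $\pi_j\ge1$. The relation $x\preceq y$ means $y-x\in K$. For $x,y\in\operatorname{int}K$ we write

$$x\approx_\delta y\quad\text{if}\quad \exp(-\delta)\,y\preceq x\preceq\exp(\delta)\,y .$$

This relation is symmetric, and the tolerances add along a chain. The same notation is used within one block.

We use the following standard facts, taken from [7] unless another source is given.

**(F1)** $\|x\circ y\|\le|x|\,\|y\|$ and $|x\circ y|\le|x|\,|y|$. The first follows from (F5) below. The second follows from $4x\circ y=(x+y)^2-(x-y)^2$ after scaling to $|x|=|y|=1$.

**(F2)** $P(x)$ is self-adjoint and $P(P(x)y)=P(x)P(y)P(x)$. For $x\in\operatorname{int}K$ we have $P(x)K=K$ and $P(x^t)=P(x)^t$.

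**(F3)** If $Q$ is a product of operators $P(x)$ with $x\in\operatorname{int}K$, then $Q=P((Qe)^{1/2})\Theta$, where $\Theta$ acts on each block as an algebra automorphism [7, Section III.5]. Such a $\Theta$ is orthogonal, preserves the eigenvalues in each block, and commutes with spectral functions.

**(F4)** If $x\preceq y$, then in each block the $i$th largest eigenvalue of $x$ is at most that of $y$ [11].

**(F5)** Let $y=\sum_iy_ie_i$ be a spectral decomposition, and let $h=\sum_{i\le l}h_{il}$ be the associated orthogonal Peirce decomposition of $h\in E$. Then

$$y\circ h=\sum_{i\le l}\tfrac12(y_i+y_l)h_{il},\qquad P(y)h=\sum_{i\le l}y_iy_lh_{il}.$$

If $\psi$ is analytic on an open interval containing the $y_i$, then the derivative of $y\mapsto\psi(y):=\sum_i\psi(y_i)e_i$ in the direction $h$ is $\sum_{i\le l}\psi[y_i,y_l]h_{il}$, where the brackets denote divided differences. The gradient of $\operatorname{Tr}\psi(y)$ is $\psi'(y)$ [2, 27].

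For $y\in\operatorname{int}K$, the *eigenvalues of $h$ relative to $y$* are those of $P(y^{-1/2})h$, and the local norm is $\|h\|_y:=\|P(y^{-1/2})h\|$. Applying (F3) to $QP(y^{1/2})$ gives $P((Qy)^{-1/2})Q=\Theta P(y^{-1/2})$. So relative eigenvalues and local norms are unchanged when $h$ and $y$ are replaced by $Qh$ and $Qy$; we refer to this as *invariance*. Reducing to $y=e$ shows that, for $x\in\operatorname{int}K$, the eigenvalues of $x$ relative to $y$ are the reciprocals of those of $y$ relative to $x$.

**Lemma 2.1** *If $|a|\le1/3$ and $v:=P(e+a)y-y$, then*

$$|v|\le3|a|\,|y|,\qquad \|v\|\le3|a|\,\|y\|,\qquad \|v\|\le3\|a\|\,|y|.$$

**Proof:** Apply (F1) to each term of $v=2a\circ y+2a\circ(a\circ y)-a^2\circ y$, and use $2+3|a|\le3$. □

The next lemma measures a perturbation in the norm $|\cdot|$ and its effect in the norm $\|\cdot\|$, with no factor depending on the rank.

**Lemma 2.2** *For all $y,h\in E$,*

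*(a)* $\operatorname{Tr}\cosh(y+h)\le\exp(|h|)\operatorname{Tr}\cosh y$;

*(b)* $\|\sinh(y+h)-\sinh y\|\le|h|\exp(|h|)\,\|\cosh y\|$;

*(c)* $\operatorname{Tr}\cosh(y+h)\le\operatorname{Tr}\cosh y+\langle\sinh y,h\rangle+\frac12|h|\exp(|h|)\,\|h\|\,\|\cosh y\|$.

**Proof:** Put $y_\tau:=y+\tau h$ for $\tau\in[0,1]$. By (F4), the ordered eigenvalues of $y_\tau$ and $y$ in each block differ by at most $|h|$. For real numbers, $\cosh(a+t)\le\exp(|t|)\cosh a$. This proves (a), and also $\|\cosh y_\tau\|\le\exp(|h|)\|\cosh y\|$.

The convexity of $\cosh$ gives $0<\sinh[a,a']\le\frac12(\cosh a+\cosh a')$. Hence, by (F5) and (F1),

$$\Big\|\frac{d}{d\tau}\sinh y_\tau\Big\|\le\|(\cosh y_\tau)\circ h\|\le|h|\,\|\cosh y_\tau\|.$$

Integration gives (b). For (c), integrate $\frac d{d\tau}\operatorname{Tr}\cosh y_\tau=\langle\sinh y_\tau,h\rangle$ and apply (b) to $\tau h$. □

The last lemma is a known consequence of the Riemannian geometry of $K$. We include the short proof.

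**Lemma 2.3** *Suppose $X_0,\dots,X_\ell\in\operatorname{int}K$ and $\|X_{i+1}-X_i\|_{X_i}\le\theta\le1/2$ for all $i<\ell$. Then*

$$\|\ln(P(X_0^{-1/2})X_\ell)\|\le2\theta\ell.$$

**Proof:** By invariance we may take $X_0=e$. Put $D:=X_{i+1}-X_i$ and $X(\tau):=X_i+\tau D$. If the eigenvalues of $D$ relative to $X_i$ are $d_l$, then those relative to $X(\tau)$ are $d_l/(1+\tau d_l)$. Hence $\|D\|_{X(\tau)}\le2\theta$ for $\tau\in[0,1]$.

The inequality between the geometric and logarithmic means says that $0<\ln[a,a']\le(aa')^{-1/2}$. So (F5) gives $\|\frac d{d\tau}\ln X(\tau)\|\le\|D\|_{X(\tau)}\le2\theta$. Integrate and sum over $i$. □

## 3 Convergence with approximate scaling

Along with the iterate $(x,y,s)\in\operatorname{int}\mathcal Z$, the algorithm carries a parameter $\mu>0$ and the remaining fraction $\phi$ of the initial infeasibility. We use the normalized quantities

$$X:=x/\sqrt\mu,\qquad S:=s/\sqrt\mu,\qquad u:=P(X^{1/2})S,$$

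so that $s=-\mu F'(x)$ exactly when $u=e$. Fix

$$\beta:=100\ln(8\nu),\qquad \sigma:=\frac1{200\beta}<2\cdot10^{-5},\qquad \kappa:=\frac{\sigma}{20\sqrt\nu}. \tag{3.1}$$

Our neighborhood is

$$\mathcal N:=\{(x,s,\mu):x,s\in\operatorname{int}K,\ \mu>0,\ \Phi(u)\le4\nu\},\qquad \Phi(u):=\operatorname{Tr}\cosh(\beta(u-e)).$$

In $\mathcal N$ we have $\frac12\exp(\beta|u-e|)\le4\nu$, and therefore

$$|u-e|\le0.01,\qquad \langle s,x\rangle=\mu\operatorname{Tr}u\le1.01\,\nu\mu. \tag{3.2}$$

The search direction is built from three approximations $w,\hat X,\hat S\in\operatorname{int}K$ satisfying

$$w\approx_\sigma X,\qquad \hat X\approx_\sigma X,\qquad \hat S\approx_\sigma S. \tag{3.3}$$

The point $w$ replaces the Nesterov–Todd scaling point, which equals $X$ when $u=e$. The other two determine the centering term:

$$\hat u:=P(\hat X^{1/2})\hat S,\qquad q:=P(\hat X^{1/2})\sinh(\beta(\hat u-e)),\qquad h:=-\sigma\frac{q}{\|q\|_w}, \tag{3.4}$$

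with $h:=0$ if $q=0$. For a scalar $\lambda\ge0$, the **Newton equations** are

$$A^*\Delta y+\Delta s=\lambda c,\qquad A\Delta x=\lambda b,\qquad \Delta x+P(w)\Delta s=\sqrt\mu\,h. \tag{3.5}$$

They have a unique solution. Indeed, with zero right-hand sides we get $\langle\Delta s,P(w)\Delta s\rangle=-\langle\Delta s,\Delta x\rangle=0$. Then $\Delta s=\Delta x=0$, and $\Delta y=0$ by A1.

**Algorithm 1:**

1. Take any $(x^\circ,y^\circ,s^\circ)\in\operatorname{int}\mathcal Z$ and $\epsilon\in(0,1)$. Let $\mu_0$ and $\chi\mu_0$ be the smallest and largest eigenvalues of $P((x^\circ)^{1/2})s^\circ$. Put $(x_0,y_0,s_0):=(x^\circ,y^\circ,\mu_0(x^\circ)^{-1})$, $\phi_0:=1$ and $k:=0$.
2. Choose $w_k,\hat X_k,\hat S_k$ satisfying (3.3) at the current iterate.
3. Find $\lambda>0$ for which the solution of (3.5) has $\|\Delta x\|_{w_k}=2\sigma\sqrt{\mu_k}$.
4. Put
$$(x_{k+1},y_{k+1},s_{k+1}):=\frac{(x_k+\Delta x,\ y_k+\Delta y,\ s_k+\Delta s)}{1+\lambda},\qquad \phi_{k+1}:=\frac{\phi_k}{1+\lambda},\qquad \mu_{k+1}:=\frac{(1+\kappa)^2}{(1+\lambda)^2}\,\mu_k.$$
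5. Replace $k$ by $k+1$ and put $\tilde s_k:=s_k+\phi_k(s^\circ-s_0)$. If $\phi_k\le\epsilon$ and $\langle\tilde s_k,x_k\rangle\le\epsilon\langle s^\circ,x^\circ\rangle$, return $(x_k,y_k,\tilde s_k)$. Otherwise go to Step 2.

We call $\chi\ge1$ the *eccentricity* of the starting point. Step 1 gives

$$s_0\preceq s^\circ\preceq\chi s_0,\qquad \langle s_0,x_0\rangle=\nu\mu_0,\qquad \Phi(u_0)=\nu. \tag{3.6}$$

Step 4 divides both residuals by $1+\lambda$, as does a step of length $\lambda/(1+\lambda)$ in the usual notation. So the residuals of $(x_k,y_k,s_k)$ are $\phi_k$ times those of $(x_0,y_0,s_0)$, and consequently

$$Ax_k-b=\phi_k(Ax^\circ-b),\qquad A^*y_k+\tilde s_k-c=\phi_k(A^*y^\circ+s^\circ-c). \tag{3.7}$$

In the next three lemmas we assume $(x,s,\mu)\in\mathcal N$, omit the index $k$, and mark the next iterate by $+$. Let $\Gamma:=\langle c,x\rangle-\langle b,y\rangle$.

**Lemma 3.1** *Step 3 determines a unique $\lambda>0$, as a root of a quadratic equation, and*

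$$\Gamma_++\nu\mu_+\le\frac{\Gamma+\nu\mu}{1+\lambda}.$$

**Proof:** For every $\lambda$, the third equation of (3.5) and $\|h\|_w\le\sigma$ give

$$\langle\Delta s,\Delta x\rangle\le\sigma\sqrt\mu\,\|\Delta x\|_w-\|\Delta x\|_w^2. \tag{3.8}$$

Write the solution as $\Delta x=\Delta x^0+\lambda\Delta x^1$, and likewise for $\Delta y$ and $\Delta s$. At $\lambda=0$ the left side of (3.8) vanishes, so $\|\Delta x^0\|_w\le\sigma\sqrt\mu$. If $\Delta x^1=0$, then $b=0$, $\Delta s^1=0$ and $c=A^*\Delta y^1$, contrary to A2. Hence $\|\Delta x\|_w^2$ is a strictly convex quadratic in $\lambda$ that takes the value $4\sigma^2\mu$ at exactly one positive point. At that point (3.8) gives $\langle\Delta s,\Delta x\rangle\le-2\sigma^2\mu$.

The first two equations of (3.5) imply $\lambda(\langle c,\Delta x\rangle-\langle b,\Delta y\rangle)=\langle\Delta s,\Delta x\rangle$. Put $\kappa':=(1+\kappa)^2-1\le3\kappa$. Since $\lambda(\kappa'-\lambda)\le\kappa'^2/4$, we obtain

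$$(1+\lambda)(\Gamma_++\nu\mu_+)-(\Gamma+\nu\mu)=\frac{\langle\Delta s,\Delta x\rangle}{\lambda}+\nu\mu\,\frac{\kappa'-\lambda}{1+\lambda}\le\frac\mu\lambda\Big(-2\sigma^2+\frac{9\nu\kappa^2}{4}\Big)\le0.\qquad\square$$

Next we show that the step changes $u$ by approximately $\bar h:=P(X^{-1/2})h$.

**Lemma 3.2** *We have $\|\bar h\|\le1.01\sigma$ and*

$$\|X_+-X\|_X\le4\sigma,\qquad \|S_+-S\|_S\le4\sigma, \tag{3.9}$$

*so that $X_+,S_+\in\operatorname{int}K$. In each block, $u_+$ has the same eigenvalues as an element $u'$ satisfying $\|u'-u-\bar h\|\le0.17\sigma$.*

**Proof:** By (F2), (F5) and (3.3), the operator

$$W:=P(X^{-1/2})P(w)P(X^{-1/2})=P(P(X^{-1/2})w)$$

has its eigenvalues in $[\exp(-2\sigma),\exp(2\sigma)]$. Therefore

$$\exp(-\sigma)\|v\|_X\le\|v\|_w\le\exp(\sigma)\|v\|_X\qquad\text{for all }v\in E. \tag{3.10}$$

Put $d:=P(X^{-1/2})\Delta x/\sqrt\mu$ and $f:=P(X^{1/2})\Delta s/\sqrt\mu$. The third Newton equation becomes $d+Wf=\bar h$. From (3.10), Step 3 and $\sigma<2\cdot10^{-5}$ we get

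$$\|\bar h\|\le1.01\sigma,\quad \|d\|\le2.01\sigma,\quad \|f\|\le3\sigma\exp(3\sigma)\le3.01\sigma,\quad \|d+f-\bar h\|=\|f-Wf\|\le0.001\sigma.$$

Step 4 gives

$$X_+=\frac{P(X^{1/2})(e+d)}{1+\kappa},\qquad S_+=\frac{P(X^{-1/2})(u+f)}{1+\kappa}.$$

Thus $\|X_+-X\|_X\le\|d\|+\kappa\sqrt\nu$. By invariance and (3.2),

$$\|S_+-S\|_S\le\|f\|_u+\kappa\sqrt\nu\le\|f\|/0.99+\kappa\sqrt\nu.$$

Since $\kappa\sqrt\nu=0.05\sigma$, this proves (3.9).

Write $(e+d)^{1/2}=e+a$, so that $\|a\|\le\|d\|$. Apply (F3) to $Q:=P(X^{1/2})P(e+a)$, for which $Qe=(1+\kappa)X_+$, and take adjoints. This gives $P(e+a)P(X^{1/2})=(1+\kappa)\Theta^{-1}P(X_+^{1/2})$. Hence $u_+=\Theta u'$, where

$$u':=(1+\kappa)^{-2}v,\qquad v:=P(e+a)(u+f).$$

Because $P(e+a)e=e+d$, we have

$$v=u+d+f+(P(e+a)-I)(u-e+f).$$

By Lemma 2.1 and (3.2), the last term has norm at most $3\cdot2.01\sigma\cdot0.0101\le0.061\sigma$. So $\|v-u-\bar h\|\le0.062\sigma$, and in particular $\|v\|\le1.02\sqrt\nu$. Finally $\|u'-v\|\le2\kappa\|v\|\le0.102\sigma$. Adding the two errors completes the proof. □

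The gradient of $\Phi$ at $u$ is $\beta g$, where $g:=\sinh(\beta(u-e))$. Although $h$ is computed from $\hat X$ and $\hat S$, it is a good descent direction whenever $\Phi$ is large.

**Lemma 3.3** *If $\Phi(u)\ge2\nu$, then $\|\cosh(\beta(u-e))\|\le1.16\|g\|$ and $\langle g,\bar h\rangle\le-0.95\,\sigma\|g\|$.*

**Proof:** Let $C:=\|\cosh(\beta(u-e))\|$, so that $C^2=\|g\|^2+\nu$. The Cauchy–Schwarz inequality gives $2\nu\le\Phi(u)\le\sqrt\nu\,C$. Hence $\nu\le C^2/4$ and $C^2\le\frac43\|g\|^2$, which is the first claim.

Let $z:=P(X^{-1/2})\hat X$ and $\tilde u:=P(X^{1/2})\hat S$. By (3.3), $z\approx_\sigma e$ and $\tilde u\approx_\sigma u$. Therefore

$$|z^{1/2}-e|\le0.6\sigma,\qquad |\tilde u-u|\le1.1\sigma,\qquad |\tilde u|\le1.02.$$

By (F3), $Q:=P(X^{-1/2})P(\hat X^{1/2})=P(z^{1/2})\Theta$. Since $\hat u=Q^*\tilde u$, we have $\Theta\hat u=P(z^{1/2})\tilde u$. Lemma 2.1 now gives

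$$|\Theta\hat u-u|\le3\cdot0.6\sigma\cdot1.02+1.1\sigma\le3\sigma.$$

Put $\tilde g:=\sinh(\beta(\Theta\hat u-e))$. As $3\beta\sigma=0.015$, Lemma 2.2(b) yields

$$\|\tilde g-g\|\le0.015\exp(0.015)\,C\le0.018\|g\|.$$

Furthermore,

$$\bar q:=P(X^{-1/2})q=Q\sinh(\beta(\hat u-e))=P(z^{1/2})\tilde g.$$

Lemma 2.1 gives $\|\bar q-\tilde g\|\le1.8\sigma\|\tilde g\|$, so $\|\bar q-g\|\le0.02\|g\|$. It follows that $q\ne0$ and $\langle g,\bar q\rangle\ge0.98\|g\|^2$. By (3.10), $\|q\|_w\le1.03\|g\|$. Since $\bar h=-\sigma\bar q/\|q\|_w$ and $0.98/1.03>0.95$, the second claim follows. □

**Proposition 3.4** *Every iterate of Algorithm 1 satisfies $(x_k,s_k,\mu_k)\in\mathcal N$.*

**Proof:** This holds for $k=0$ by (3.6). Suppose it holds at the current iterate. By Lemma 3.2 the next iterate is interior, $\Phi(u_+)=\Phi(u')$, and $\beta\|u'-u\|\le1.2\beta\sigma=0.006$.

If $\Phi(u)<2\nu$, Lemma 2.2(a) gives $\Phi(u')\le2\nu\exp(0.006)\le4\nu$. Otherwise, Lemmas 2.2(c), 3.2 and 3.3 give

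$$\Phi(u')-\Phi(u)\le\beta\sigma\|g\|\Big(-0.95+0.17+\tfrac12\cdot0.006\exp(0.006)\cdot1.2\cdot1.16\Big)\le0.\qquad\square$$

It remains to show that $\phi_k$ decreases quickly. Define the *size* of a feasible triple $(\bar x,\bar y,\bar s)$ to be

$$\frac{\langle s^\circ+\bar s,\ x^\circ+\bar x\rangle}{\langle s^\circ,x^\circ\rangle}\ \ge1.$$

The orthogonality argument in the next proof is standard for infeasible methods; compare [15, 29] and [25, Lemma 4.1].

**Lemma 3.5** *If there is a feasible triple of size at most $R$, then $\phi_k^2\le\chi R\exp(-\kappa k)$. If there is a solution of size at most $R$, then*

$$\phi_k\le\chi R\exp(-\kappa k),\qquad \langle\tilde s_k,x_k\rangle\le3\chi R\,\phi_k\langle s^\circ,x^\circ\rangle.$$

**Proof:** Let $(\bar x,\bar y,\bar s)$ be the triple, and put $\phi:=\phi_k$ and $\Omega:=\langle s_0+\bar s,x_0+\bar x\rangle$. By (3.6),

$$\Omega\le R\langle s^\circ,x^\circ\rangle\le\chi R\,\nu\mu_0.$$

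The triple

$$(x',y',s'):=(x_k,y_k,s_k)-\phi\,(x_0,y_0,s_0)-(1-\phi)(\bar x,\bar y,\bar s)$$

satisfies $Ax'=0$ and $A^*y'+s'=0$. Hence $\langle c,x'\rangle-\langle b,y'\rangle=\langle\bar s,x'\rangle+\langle s',\bar x\rangle$. Expanding, and using $\langle\bar s,x_k\rangle+\langle s_k,\bar x\rangle\ge0$, we find

$$\Gamma_k-\phi\Gamma_0\ge-\phi\big(\langle\bar s,x_0\rangle+\langle s_0,\bar x\rangle\big)-(1-\phi)\langle\bar s,\bar x\rangle.$$

Lemma 3.1 gives $\Gamma_k+\nu\mu_k\le\phi(\Gamma_0+\nu\mu_0)$ by induction. Combining the two inequalities,

$$\nu\mu_k\le\phi\big(\nu\mu_0+\langle\bar s,x_0\rangle+\langle s_0,\bar x\rangle\big)+(1-\phi)\langle\bar s,\bar x\rangle. \tag{3.11}$$

The right side is at most $\Omega$, and equals $\phi\Omega$ for a solution. On the other hand, Step 4 gives

$$\mu_k=(1+\kappa)^{2k}\phi^2\mu_0\ge\exp(\kappa k)\,\phi^2\mu_0.$$

Both bounds on $\phi_k$ follow.

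For a solution, expand $\langle s',x'\rangle=0$ and discard nonnegative terms to obtain $\phi\langle s_0,x_k\rangle\le\langle s_k,x_k\rangle+\phi\Omega$. By (3.2) and (3.11), $\langle s_k,x_k\rangle\le1.01\phi\Omega$. Hence, by (3.6),

$$\langle\tilde s_k,x_k\rangle\le\langle s_k,x_k\rangle+(\chi-1)\phi\langle s_0,x_k\rangle\le3\chi\phi\Omega\le3\chi R\,\phi\langle s^\circ,x^\circ\rangle.\qquad\square$$

**Theorem 3.6** *Assume A1 and A2, and suppose there is a solution of size at most $R$. Put*

$$L:=\ln\frac{3\chi^2R^2}{\epsilon}. \tag{3.12}$$

*For any choices in Step 2, Algorithm 1 stops within $\lceil L/\kappa\rceil=O(\sqrt r\,\ln(2r)\,L)$ iterations. Its output lies in $\operatorname{int}\mathcal Z$ and satisfies (3.7).*

**Proof:** By Lemma 3.5, both tests in Step 5 succeed once $\kappa k\ge L$. The output is interior by Proposition 3.4 and because $s^\circ-s_0\in K$. Finally, $1/\kappa=O(\sqrt r\ln(2r))$ by (2.2) and (3.1). □

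## 4 Arithmetic complexity

We now use the freedom in Step 2 to make the Newton systems change slowly. We first bound the rank and the support of the changes, and then count operations.

Let $T=2^H$ be the power of two with $\sqrt r\le T<2\sqrt r$, and put $\delta:=\sigma/(H+1)$. An *epoch* consists of $T$ consecutive iterations beginning at a multiple of $T$. Let $t(k)\le H$ be the number of ones in the binary expansion of $k\bmod T$. If $T$ does not divide $k$, define

$$\ell(k):=\text{the largest power of two dividing }k,\qquad k^-:=k-\ell(k),\qquad \rho(k):=\ell(k)^2\,\frac nr.$$

Then $k^-$ lies in the same epoch as $k$, $t(k)=t(k^-)+1$, and $1\le\rho(k)<n$. A second subscript $j$ denotes a block.

**Algorithm 2:** Run Algorithm 1, making the choice in Step 2 as follows.

1. If $T$ divides $k$, put $w_k:=\hat X_k:=X_k$ and $\hat S_k:=S_k$. Otherwise use items 2–4.
2. Call block $j$ *inactive* if $X_{k,j}\approx_\delta X_{k^-,j}$ and $S_{k,j}\approx_\delta S_{k^-,j}$, and *active* otherwise.
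3. In an inactive block, copy $w$, $\hat X$ and $\hat S$ from iteration $k^-$.
4. In an active block, put $\hat X_{k,j}:=X_{k,j}$ and $\hat S_{k,j}:=S_{k,j}$. Compute a spectral decomposition $P(w_{k^-,j}^{-1/2})X_{k,j}=\sum_iz_ie_i$, and put
$$I_j:=\{i:|\ln z_i|>t(k)\delta\},\qquad w_{k,j}:=w_{k^-,j}+P(w_{k^-,j}^{1/2})\sum_{i\in I_j}(z_i-1)e_i.$$

For inactive blocks we set $I_j:=\emptyset$.

**Lemma 4.1** *The three relations in (3.3) hold at iteration $k$, even with $t(k)\delta\le\sigma$ in place of $\sigma$. Hence the results of Section 3 apply to Algorithm 2.*

**Proof:** We use induction on $t(k)$. For $t(k)=0$ the approximations are exact. In an inactive block, the tolerance $t(k^-)\delta$ grows by at most $\delta$. In an active block, $\hat X$ and $\hat S$ are exact, and

$$P(w_{k^-,j}^{-1/2})\,w_{k,j}=\sum_{i\in I_j}z_ie_i+\sum_{i\notin I_j}e_i\ \approx_{t(k)\delta}\ \sum_iz_ie_i .$$

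Applying $P(w_{k^-,j}^{1/2})$ gives $w_{k,j}\approx_{t(k)\delta}X_{k,j}$. □

The weights (2.2) were chosen for the following estimate. Put $B:=64(H+1)^2$, so that $B=O(\ln^2(2r))$.

**Lemma 4.2** *If $T$ does not divide $k$, then*

$$\sum_j\frac{n_j}{r_j}\,|I_j|\le B\rho(k),\qquad \sum_{j\text{ active}}n_j\le8B^2\rho(k)^2.$$

**Proof:** Write $\ell=\ell(k)$. Let $p_j$ be the number of eigenvalues $\zeta$ of $X_{k,j}$ relative to $X_{k^-,j}$ with $|\ln\zeta|>\delta$, and define $p_j'$ in the same way for $S$. By (3.9) and Lemma 2.3,

$$\delta^2\sum_j\pi_jp_j\le\|\ln(P(X_{k^-}^{-1/2})X_k)\|^2\le(8\sigma\ell)^2.$$

So $\sum_j\pi_jp_j\le B\ell^2$, and the same holds for $p'_j$. Since $n_j/r_j\le\pi_jn/r$,

$$\sum_j\frac{n_j}{r_j}\,p_j\le B\rho(k),\qquad \sum_j\frac{n_j}{r_j}\,p'_j\le B\rho(k). \tag{4.1}$$

The numbers $1/z_i$ are the eigenvalues of $P(X_{k,j}^{-1/2})w_{k^-,j}$, and the numbers $1/\zeta$ are those of $P(X_{k,j}^{-1/2})X_{k^-,j}$. By Lemma 4.1 at $k^-$ and (F4), the logarithms of these two ordered lists differ by at most $(t(k)-1)\delta$. Hence $|I_j|\le p_j$, which proves the first bound.

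An active block has $p_j+p'_j\ge1$, so (4.1) gives $\sum_{j\text{ active}}n_j/r_j\le2B\rho(k)$. By (2.1), $n_j\le2(n_j/r_j)^2$. Therefore

$$\sum_{j\text{ active}}n_j\le2\Big(\sum_{j\text{ active}}\frac{n_j}{r_j}\Big)^2\le8B^2\rho(k)^2.\qquad\square$$

Let $M_k$ be the matrix of (3.5) at iteration $k$, in standard coordinates. It is nonsingular, has order $2n+m\le3n$, and depends on $k$ only through the block-diagonal operator $P(w_k)$. Put $\mathbf b:=(c,b,0)$ and $\mathbf q_k:=(0,0,q_k)$. For every $\lambda$, the solution of (3.5) is a known linear combination of $M_k^{-1}\mathbf b$ and $M_k^{-1}\mathbf q_k$.

**Lemma 4.3** *Suppose $T$ does not divide $k$, and let $\rho=\rho(k)$. In $O^*(n\rho+n^{3/2})$ operations we can compute matrices $U_k,V_k$, with at most $3B\rho$ columns, such that*

$$M_k=M_{k^-}+U_kV_k^{\mathsf T}.$$

*Both $U_k$ and $\mathbf q_k-\mathbf q_{k^-}$ vanish outside a known set of at most $8B^2\rho^2$ rows.*

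**Proof:** For each block with $I_j\ne\emptyset$ we factor $P(w_{k,j})-P(w_{k^-,j})$ through a space of dimension at most $3(n_j/r_j)|I_j|$.

If $r_j\le3$, take the difference itself and the identity as the two factors. They have $n_j\le3n_j/r_j$ columns, and each column costs $O(n_j)$ operations.

If $r_j\ge4$, the block consists of Hermitian matrices over an associative division algebra $\mathbb F$ of real dimension $a$, and $P(w)y=wyw$. Each $e_i$ has the form $f_if_i^*$ for a vector $f_i\in\mathbb F^{r_j}$, found by normalizing a nonzero column. With $v_i:=w_{k^-,j}^{1/2}f_i$ we have

$$D:=w_{k,j}-w_{k^-,j}=\sum_{i\in I_j}(z_i-1)\,v_iv_i^*.$$

Put $\bar w:=(w_{k,j}+w_{k^-,j})/2$. Then, for $y\in E_j$,

$$\big(P(w_{k,j})-P(w_{k^-,j})\big)y=Dy\bar w+\bar wyD=\sum_{i\in I_j}(z_i-1)\big(v_i(\bar wyv_i)^*+(\bar wyv_i)v_i^*\big).$$

The $i$th term is the composition of the real-linear maps $y\mapsto\bar wyv_i\in\mathbb F^{r_j}$ and $p\mapsto(z_i-1)(v_ip^*+pv_i^*)$. The intermediate space has real dimension $ar_j\le3n_j/r_j$. A standard basis element of $E_j$ has at most two nonzero entries, so the matrices of both maps can be written down in $O(n_jr_j)$ operations.

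Collect these factors and pad them with zero rows to form $U_k$ and $V_k$. The first bound of Lemma 4.2 limits the number of columns. The nonzero rows of $U_k$ belong to active blocks. The same is true of $\mathbf q_k-\mathbf q_{k^-}$, because $q$ in (3.4) is computed block by block from $\hat X$ and $\hat S$. The second bound of Lemma 4.2 completes the proof. □

**Proposition 4.4** *An epoch of Algorithm 2 can be carried out in $O^*(n^{\omega_*})$ operations, where $\omega_*$ is given by (1.1).*

**Proof:** Apart from computing $M_k^{-1}\mathbf b$ and $M_k^{-1}\mathbf q_k$, an iteration needs a bounded number of vector operations, Jordan products and spectral decompositions in each block. Over an epoch these cost $O(Tn^{3/2})=O(n^2)$.

For the linear systems we use the Sherman–Morrison–Woodbury formula

$$(M+UV^{\mathsf T})^{-1}=M^{-1}-ZC^{-1}V^{\mathsf T}M^{-1},\qquad Z:=M^{-1}U,\quad C:=I+V^{\mathsf T}Z. \tag{4.2}$$

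The matrix $C$ is nonsingular whenever $M$ and $M+UV^{\mathsf T}$ are.

Call $k$ *major* if $T$ divides $k$ or $\rho(k)\ge\sqrt n$, and *minor* otherwise. If $k$ is major and $k^-$ is defined, then $k^-$ is major. In an epoch, $\rho(k)$ takes $H$ different values, and the value $\rho=\ell^2n/r$ occurs

$$\frac T{2\ell}\le\frac{\sqrt r}{\ell}=\sqrt{n/\rho} \tag{4.3}$$

times. Since $H=O(\ln(2n))$, it suffices to bound the work for each value of $\rho$ separately.

*Major iterations.* Here we compute and store $M_k^{-1}$, $M_k^{-1}\mathbf b$ and $M_k^{-1}\mathbf q_k$. At the start of the epoch we invert $M_k$ directly, at cost $O^*(n^\omega)$.

At any other major iteration, write $\rho=n^\xi$ with $\xi\in[1/2,1]$, and apply (4.2) to $M_{k^-}+U_kV_k^{\mathsf T}$. This takes one inversion of order $O^*(\rho)$ and a bounded number of matrix products. In each product, one dimension is $O^*(\rho)$ and the other two are $O^*(n)$. Including the two vectors and the work in Lemma 4.3, the cost is $O^*(n^{\omega(\xi)}+\rho^\omega)$. By (4.3), the total for this value of $\rho$ is

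$$O^*\big(n^{\omega(\xi)+(1-\xi)/2}+n^\omega\big).$$

The first exponent is convex in $\xi$. Its values at $\xi=1/2$ and $\xi=1$ are $\omega(1/2)+1/4$ and $\omega$, so it is at most $\omega_*$.

*Minor iterations.* Follow the chain $k,k^-,(k^-)^-,\dots$ to its first major index, and let $M$ be the Newton matrix at that index. Then $M^{-1}$ and $M^{-1}\mathbf b$ are available. At iteration $k$ we compute and store

$$M^{-1}U_k\qquad\text{and}\qquad M^{-1}\mathbf q_k=M^{-1}\mathbf q_{k^-}+M^{-1}(\mathbf q_k-\mathbf q_{k^-}).$$

The vector $M^{-1}\mathbf q_{k^-}$ was stored earlier, because $k^-$ either is the major index in question or is a minor index with the same $M$.

By Lemma 4.3, only $O^*(\rho^2)$ columns of $M^{-1}$ are involved. So the task is to multiply an $O(n)\times O^*(\rho^2)$ matrix by an $O^*(\rho^2)\times O^*(\rho)$ matrix. Since $\rho^2<n$, it splits into $O^*(n/\rho^2)$ products of a $\lceil\rho^2\rceil\times\lceil\rho^2\rceil$ matrix by a $\lceil\rho^2\rceil\times\lceil\rho\rceil$ matrix. Its cost is therefore $O^*(n\rho^{2\omega(1/2)-2})$. By (4.3), the total for this value of $\rho$ is

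$$O^*\big(n^{3/2}\rho^{2\omega(1/2)-5/2}\big)=O^*\big(n^{\omega(1/2)+1/4}\big),$$

where we used $\omega(1/2)\ge2$ and $\rho<\sqrt n$.

To finish the iteration, concatenate the factors $U_i$, and likewise the $V_i$, over the at most $H$ minor indices of the chain. This gives $M_k=M+UV^{\mathsf T}$, where $U$ and $V$ have $O^*(\sqrt n)$ columns. All columns of $Z=M^{-1}U$ have been stored. Forming $C$ takes $O^*(\sqrt n)$ products of square matrices of order $\lceil\sqrt n\rceil$, at cost $O^*(n^{(1+\omega)/2})$. Inverting $C$, and obtaining $M_k^{-1}\mathbf b$ and $M_k^{-1}\mathbf q_k$ from $M^{-1}\mathbf b$ and $M^{-1}\mathbf q_k$ by (4.2), costs $O^*(n^{3/2})$. So does the work in Lemma 4.3.

There are fewer than $T\le2\sqrt n$ minor iterations in the epoch. These last steps therefore contribute $O^*(n^{1+\omega/2})$, and $1+\omega/2\le\omega$. □

We can now state the main theorem.

**Theorem 4.5** *Let $K$ be a self-scaled cone of dimension $n$ and rank $r$, and assume A1 and A2. Let $(x^\circ,y^\circ,s^\circ)\in\operatorname{int}\mathcal Z$ have eccentricity $\chi$, let $\epsilon\in(0,1)$, and suppose that (P) and (D) have a solution of size at most $R$. Put $L=\ln(3\chi^2R^2/\epsilon)$. Then Algorithm 2, which does not use $R$, returns a point $(x,y,s)\in\operatorname{int}\mathcal Z$ such that, for some $\phi\in(0,\epsilon]$,*

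$$\langle s,x\rangle\le\epsilon\langle s^\circ,x^\circ\rangle,\qquad Ax-b=\phi(Ax^\circ-b),\qquad A^*y+s-c=\phi(A^*y^\circ+s^\circ-c).$$

*It takes $O(\sqrt r\,\ln(2r)\,L)$ iterations. In the cost model of Section 2, for every fixed $\eta>0$, it can be implemented deterministically with*

$$O\big(n^{\max\{\omega,\ \omega(1/2)+1/4\}+\eta}\,L\big)$$

*operations in total. In particular, $O(n^{2.372}L)$ operations suffice.*

**Proof:** The accuracy and the iteration bound follow from Lemma 4.1 and Theorem 3.6. Since $T\ge\sqrt r$ and $L\ge1$, there are $O(\ln(2r)L)$ epochs, and Proposition 4.4 bounds the cost of each. Rescaling the data and performing Step 1 of Algorithm 1 cost $O(n^2)$. The numerical exponent follows from $\omega<2.3714$ and $\omega(1/2)<2.047$. □

With classical matrix multiplication, the same count applies with $3$ in place of $\omega$ and $2+\xi$ in place of $\omega(\xi)$. It gives $O(n^3L)$ operations, up to a power of $\ln(2n)$.

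We next compare with [25, Theorem 4.8]. That theorem uses a self-scaled barrier $F_0$ with parameter $\nu_0$, and a starting point $x^\circ=\rho_0\bar e$, $s^\circ=-\rho_0F_0'(\bar e)$ with $\bar e\in\operatorname{int}K$. Its hypothesis (4.62) says that some solution satisfies $x^*\preceq\Psi x^\circ$ and $s^*\preceq\Psi s^\circ$.

**Corollary 4.6** *Under these hypotheses together with A1 and A2, the conclusions of Theorem 4.5 hold from the same starting point, with $r\le\nu_0$ and*

$$L=O\Big(\ln\frac{2\nu_0(1+\Psi)}{\epsilon}\Big).$$

**Proof:** The solution has size at most $1+2\Psi$. Let $\pi^0_j\in[1,\nu_0]$ be the weights of $F_0$. The eigenvalues of $P((x^\circ)^{1/2})s^\circ$ are the numbers $\rho_0^2\pi_j^0/\pi_j$. Since $1\le\pi_j\le1+r$, we get $\chi\le\nu_0(1+r)\le2\nu_0^2$. □

Finally, suppose that a solution is not known to exist. As in [25], we can stop with a lower bound on the size of solutions or of feasible points.

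- **Stopping Rule.** For a chosen $R\ge1$, stop if Algorithm 2 has not returned after $k_R:=\lceil\kappa^{-1}\ln(3\chi^2R^2/\epsilon^2)\rceil$ iterations.

**Theorem 4.7** *Assume only A1 and A2. With the stopping rule, Algorithm 2 ends after $O^*(n^{\omega_*}\ln(3\chi R/\epsilon))$ operations. If the rule applies, there is no solution of size at most $R$. If in addition $\phi_{k_R}>\epsilon$, there is no feasible triple of size at most $R$.*

**Proof:** Proposition 4.4 does not use the existence of a solution, so it gives the operation count. A solution of size at most $R$ would force a return within $k_R$ iterations, by Theorem 3.6. A feasible triple of that size would give $\phi_{k_R}^2\le\chi R\exp(-\kappa k_R)\le\epsilon^2$, by Lemma 3.5. □

## 5 Conclusion

The bound of Rangarajan and Todd calls for $O(\nu_0^{2.5})$ Newton systems per digit of accuracy, and the later bounds for general self-scaled cones cited above call for at least order $\sqrt r$. With the matrix multiplication exponents now known, Theorem 4.5 brings the work per digit down to essentially that of one dense system, whatever the number, types and sizes of the blocks.

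The result concerns a new algorithm and does not sharpen the analysis of Algorithm 2 of [25]. Our method takes short steps, with equal primal and dual step lengths, in a small two-sided infinity-norm neighborhood. Its constants were chosen for ease of proof. We have not studied rounding errors or bit complexity, and the bound does not exploit sparsity or a small number of constraints. For the special cones treated in [3, 5, 12, 17, 28, 30], it gives no improvement on those papers.

If $\omega$ is eventually shown to be below $2.297$, the term $\omega(1/2)+1/4$ in (1.1) may dominate. It arises from blocks of rank about $\sqrt n$, which may have to be updated about $n^{1/4}$ times per digit. We do not know whether this term can be removed.
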